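# Shape inference from sparse Gaussian mixtures: an affine Zador theorem for the log-likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Data lie on a union $\mathcal M$ of submanifolds of $\mathbb R^D$, which may cross and have different dimensions, and are mixed with clutter noise. We ask what a mixture of $m$ Gaussian distributions learns about $\mathcal M$ when its weights, centers and covariance matrices are all chosen by maximum likelihood.

Under a curvature condition, we prove that the optimal log-likelihood is $\Gamma\log m+\text{constant}+o(1)$. The factor $\Gamma$ is explicit, and the constant is governed by the entropy of the data relative to the affine surface measure of $\mathcal M$. The condition holds for all analytic curves spanning $\mathbb R^D$, for all nowhere ruled analytic surfaces of $\mathbb R^3$, and for generic analytic manifolds in most large ambient dimensions.

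We deduce that optimal mixtures converge to the sampling distribution, and we find the limiting distribution of their centers. All but $o(m)$ components settle on $\mathcal M$ and recover its dimension and tangent spaces, whatever the proportion of clutter. Some curvature condition is necessary: we exhibit an analytic torus near which optimal mixtures put asymptotically no mass.

## 1 Introduction

Suppose that a distribution $P$ on $\mathbb R^D$ puts part of its mass on a low-dimensional shape $\mathcal M$ and the rest on clutter. We would like to read the shape from $m$ simple objects fitted to $P$. For points fitted by $m$-means, Zador's theorem gives the exact asymptotic cost and leads to the limiting distribution of the centers [16, 7], also on manifolds [11]. Its leading term depends only on the absolutely continuous part of $P$, so it is dictated by the clutter.

Brécheteau [3, 4] proposed to use ellipsoids instead, selected through a trimmed Gaussian log-likelihood. Her experiments recover curves in clutter. She computes the optimum for a Gaussian distribution and for polygonal lines, where it degenerates. She also raises the questions of crossing manifolds and of selecting directions automatically when the intrinsic dimension is low. Behind these lies a basic question: what do $m$ Gaussian distributions with free covariance matrices do when they are fitted to a singular distribution by likelihood? We study it for the ordinary mixture likelihood, rather than for the power function of [3].

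Approximation results for mixtures assume that $P$ has a density [12], possibly concentrated near a manifold [2]. Results for $m$-flats use a prescribed dimension and a Euclidean cost [5]. For singular $P$, Loaiza-Ganem et al. [13] showed that the likelihood can tend to infinity along densities converging to any smooth distribution on the manifold. A large likelihood therefore says little about recovery. We determine the optimal log-likelihood up to $o(1)$, which is precise enough to describe the optimizers.

The problem is affine equivariant, and the answer involves affine differential geometry, as for the approximation of convex bodies by polytopes [10]. We use the affine measure of Gressman [9], together with the inequality of Oberlin [14] and Gressman that bounds the mass of a convex set by a power of its volume. Replacing the constraint on $m$ by a price follows [8]. The main new steps are a description of the ellipsoids that nearly saturate this inequality, and a proof that the limit exists at saddle points. There the symmetry group is not compact, as is familiar from triangulation problems [1], and ellipsoids of unboundedly many shapes compete.

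Section 2 introduces the affine measure and the curvature condition. Section 3 contains the main results, Section 4 their sample version, and Section 5 the counterexample. The proofs follow the references.

## 2 The affine measure of a shape

We write $PF$ for the integral of $F$ with respect to $P$, and $|E|$ for the Lebesgue measure of a set $E$.

### 2.1 Definition

Fix $1\le d<D$. List the non-constant monomials in $d$ variables by non-decreasing degree, and let $k_1\le\dots\le k_D$ be the first $D$ degrees. Set
$$k=k_D\ge 2,\qquad j=\#\{i:k_i=k\},\qquad Q=k_1+\dots+k_D,\qquad \gamma=Q/d>1 .$$
Thus $\gamma=D(D+1)/2$ for curves and $\gamma=1+2/d$ for hypersurfaces. For fixed $D$, the exponent $\gamma$ is strictly decreasing in $d$.

Let $\psi$ be a $C^k$ map from an open subset of $\mathbb R^d$ to $\mathbb R^D$. Consider the determinants whose first $D-j$ columns are the $\partial^\alpha\psi$, $1\le|\alpha|<k$, and whose last $j$ columns are arbitrary derivatives $\partial_{i_1}\cdots\partial_{i_k}\psi$. They form an array $\Omega_\psi$, which we measure in Euclidean norm.

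In the chain rule for $\psi\circ\chi$, the terms containing higher derivatives of $\chi$ are combinations of columns of lower order. Hence $\Omega_{\psi\circ\chi}=(\Omega_\psi\circ\chi)\cdot D\chi$. Here $\Omega\cdot L$ is the tensor action of the matrix $L$ multiplied by a power of $\det L$. It is homogeneous of degree $Q$ in $L$, and isometric for orthogonal $L$. Following [9], put
$$A_\psi=\inf_{|\det L|=1}|\Omega_\psi\cdot L|^{1/\gamma}.$$
For an affine map $T$ of $\mathbb R^D$,
$$A_{\psi\circ\chi}=|\det D\chi|\,A_\psi\circ\chi,\qquad A_{T\psi}=|\det T|^{1/\gamma}A_\psi. \tag{1}$$
So the expression $A_\varphi(u)\,du$ in a chart $\varphi$ defines a measure on any $d$-dimensional submanifold, its *affine measure*. Up to constants, it is affine arclength for curves and Blaschke's affine area for hypersurfaces.

### 2.2 Regular points

**Definition 1.** A point $x=\varphi(u)$ of an analytic submanifold is *regular* in the following two cases.

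- It is *stable* if $\Omega_\varphi(u)\ne0$ and $L\mapsto|\Omega_\varphi(u)\cdot L|$ is proper on $\{|\det L|=1\}$.
- It is a *twisted saddle* if $(d,D)=(2,3)$, the Gaussian curvature at $x$ is negative, and both asymptotic curves have non-zero curvature at $x$.

At a stable point, take the affine functions $l$ such that $l\circ\varphi$ vanishes to order $k$ at $u$. Their Taylor terms of degree $k$ form a $j$-dimensional space $W_x$ of homogeneous polynomials. The *type* of $x$ is $W_x$ up to linear changes of variables. All twisted saddles are declared to have the same type. There is thus one type for curves of $\mathbb R^D$, and there are two for surfaces of $\mathbb R^3$.

**Proposition 2.** Almost every point of a connected analytic submanifold is regular in each of these cases.

1. It is a curve contained in no hyperplane.
2. It is a hypersurface whose second fundamental form is definite almost everywhere.
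3. It is a surface of $\mathbb R^3$ with no ruled open subset.
4. We have $d\ge2$, $k>d^2(d-1)/2$ and $D+1\ne\binom{d+k}{k}$, and the $k$-jet at one point avoids a fixed proper algebraic set.

*Proof.* See Section A. □

For each $d\ge 2$, the last case covers all large $D$ outside a set of density zero.

## 3 Asymptotics of the log-likelihood

### 3.1 The model

The shape $\mathcal M$ is a finite disjoint union of *strata*. Each stratum is a bounded subanalytic set and a connected analytic submanifold, of dimension between $1$ and $D-1$. Up to a finite set, any finite union of compact immersed analytic manifolds of positive codimension has this form.

On each stratum, let $\nu$ be the affine measure and $\gamma(x)$ the exponent above. Off $\mathcal M$, let $\nu$ be Lebesgue measure and $\gamma(x)=1$. We use two assumptions.

- **(H1)** $P$ has bounded support, $P(\mathcal M)>0$, and $P=f\nu$ with $P|\log f|<\infty$.
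- **(H2)** $P$-almost every point of $\mathcal M$ is regular.

Both hold when the strata are as in Proposition 2, $P$ has bounded densities with respect to their volumes, and the clutter has a bounded density with bounded support. Indeed, by the Łojasiewicz inequality, the logarithm of an almost everywhere positive globally subanalytic function is integrable on a stratum.

Let $\mathcal F_m$ be the set of densities $\sum_i w_i g_{\mu_i,\Sigma_i}$ of mixtures of at most $m$ Gaussian distributions, with arbitrary positive definite $\Sigma_i$. Set
$$\ell_m=\sup_{q\in\mathcal F_m}P\log q,\qquad \Gamma=P(\gamma-1)>0 .$$
A sequence $q_m\in\mathcal F_m$ is *asymptotically optimal* if $\ell_m-P\log q_m\to0$. The trimmed log-likelihood of [3] is $L_{P,h}(q)=\sup\tilde P\log q$, where $\tilde P$ ranges over the probabilities with $h\tilde P\le P$. Let $\Gamma_h$ be the supremum of $\tilde P(\gamma-1)$ over the same set.

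### 3.2 The results

The order of growth requires only (H1).

**Theorem 3.** Under (H1), for every $h\in(0,1]$,
$$\sup_{q\in\mathcal F_m}L_{P,h}(q)=\Gamma_h\log m+O(1).$$

*Proof.* See Section B. □

Our main result identifies the constant term for $h=1$.

**Theorem 4.** Under (H1) and (H2),
$$\ell_m=\Gamma\log\frac m\Gamma+P\big[\gamma\log f+\kappa\big]+o(1).$$
The function $\kappa$ is bounded and vanishes off $\mathcal M$. At a regular point it depends only on $d$, $D$ and the type of the point.

**Theorem 5.** Assume (H1) and (H2), and let $q_m=\sum_iw_ig_{\mu_i,\Sigma_i}$ be asymptotically optimal.

1. The distributions $q_m$ converge weakly to $P$.
2. The measures $\frac1m\sum_i\delta_{\mu_i}$ converge weakly to $\frac{\gamma-1}{\Gamma}P$.
3. For every $\eta>0$ there is $C$ such that, for large $m$, at least $(1-\eta)m$ components admit a regular point $x$, on a stratum of some dimension $d$, with
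$$(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\le C,\qquad C^{-1}\le m^{2\gamma(x)}\det\Sigma_i\le C .$$
The span of the $d$ leading eigenvectors of $\Sigma_i$ makes an angle with the tangent space at $x$ of at most $Cm^{-1/d}$ if $x$ is stable, and at most $Cm^{-1/3}$ if $x$ is a twisted saddle. If $x$ is stable, the $l$-th largest eigenvalue of $\Sigma_i$ is within a factor $C$ of $m^{-2k_l/d}$.

*Proof of Theorems 4 and 5.* See Sections C, D and E. □

### 3.3 Interpretation

A stratum $S$ receives a share of the components proportional to $(\gamma-1)P(S)$. For instance, if a curve ($\gamma=6$) and a surface ($\gamma=2$) of $\mathbb R^3$ have equal masses, the curve receives five sixths of the components. The clutter has $\gamma=1$ and receives $o(m)$ of them, even when it carries most of the mass. No trimming is needed for this.

Within a stratum the centers follow $P$ itself, whereas those of $m$-means follow the power $d/(d+2)$ of the density. Crossings do not contribute to the limit. The dimension is not an input, and it can be read from $\log\det\Sigma_i/\log m$.

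## 4 Estimation from a sample

Let $P_n$ be the empirical measure of an $n$-sample from $P$. The empirical likelihood is unbounded, but a very mild restriction suffices. Let $\hat q_n$ maximize $P_n\log q$ over the $q\in\mathcal F_m$ with $|\mu_i|\le n$ and $n^{-3D}I\le\Sigma_i\le nI$.

**Corollary 6.** Assume (H1) and (H2), and let $m\to\infty$ with $m(\log n)^3/n\to0$. Then $P_n\log\hat q_n-\ell_m\to0$ in probability, and the conclusions of Theorem 5 hold in probability for $\hat q_n$.

*Proof.* See Section F. □

## 5 A degenerate case

Straight segments make the Gaussian likelihood degenerate [3, Theorem 7]. Recovery can also fail for a closed analytic surface containing no segment. The affine measure of the following torus is zero.

**Theorem 7.** Let $P$ be uniform on
$$\mathcal M=\{(\cos s,\sin s,\cos t,\sin t,\cos2t,\sin2t)\}\subset\mathbb R^6 .$$
Then $\ell_m=9\log m+O(1)$, and every asymptotically optimal sequence satisfies
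$$\lim_{\rho\to0}\ \limsup_{m\to\infty}\int_{\operatorname{dist}(x,\mathcal M)\le\rho}q_m(x)\,dx=0 .$$

*Proof.* See Section G. □

## 6 Conclusion and perspectives

On curved shapes, maximum likelihood with free covariance matrices finds the strata, their dimensions and their tangent spaces, despite crossings and clutter.

Several questions remain open. We do not know the values of $\kappa$. At non-regular points of positive affine density, such as the saddle points of hypersurfaces of dimension at least three, we only have Theorem 3. The results concern global optima and data without additive noise. It would be useful to extend them to local algorithms, and to the criterion of [3].

## A Proof of Proposition 2

Throughout the proofs, $c$ and $C$ are positive constants that may change from line to line.

We first recall the Hilbert–Mumford criterion in our setting, for $d\ge2$. Write $L=Oe^{tX}O'$, with $O,O'$ orthogonal, $t\ge0$, and $X$ diagonal and traceless with $\max X_{ii}-\min X_{ii}=1$. The matrix $e^{tX}$ multiplies each entry of an array by a factor $e^{t\omega}$, and we call $\omega$ the weight of the entry.

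If $\Omega$ is stable, then for every $(O,X)$ the array $\Omega\cdot O$ has a non-zero entry of positive weight. Conversely, this property and the compactness of the set of pairs $(O,X)$ give $|\Omega'\cdot L|\ge ce^{ct}$ for all $\Omega'$ near $\Omega$. Hence stability is an open condition, properness is locally uniform, and $A_\varphi$ is positive and continuous at stable points. These facts are trivial for $d=1$.

In case 1, $\Omega_\varphi$ is the Wronskian of $D$ independent analytic functions, so it vanishes only on a null set. In case 2, $\Omega\cdot L=\pm L^T\Omega L$ with $\Omega$ definite. In case 3, if the Gaussian curvature or the curvature of a family of asymptotic curves vanished on an open set, the surface would have a ruled open subset. By analyticity, they vanish only on null sets.

Consider case 4. For a generic jet $W_x$ is defined and has dimension $j$, and the entries of $\Omega$ are its Plücker coordinates up to non-zero factors. Fix an ordering of the $N$ monomials of degree $k$, and note that $1\le j<N$. The subspaces whose echelon form has pivots $p_1<\dots<p_j$ have codimension $\sum(p_i-i)$ in the Grassmannian. The orthogonal group has dimension $d(d-1)/2$. So for generic $W$ the pivots of $W\circ O$ satisfy $\sum(p_i-i)\le d(d-1)/2$, for every $O$ and every ordering.

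Given $X$, order the monomials by decreasing weight. Their weights sum to zero, the first is at least $k/d$, and the last is at most $-k/d$. By concavity of the partial sums, the first $j$ weights add up to at least $k/d$. Consecutive weights differ by at most $1$, because one can pass between monomials by changing one variable at a time. The pivot minor is therefore a non-zero entry of weight at least $k/d-d(d-1)/2>0$.

Thus the non-stable jets form a semialgebraic set of positive codimension. Its Zariski closure is proper and invariant under changes of chart, and analyticity concludes. □

## B Proof of Theorem 3

### B.1 Parametrizations

*Definable* means globally subanalytic. Definable sets are stable under first-order formulas, and the discrete members of a definable family have bounded cardinality [6].

**Lemma 8.** Let $k\ge2$.

(a) (Yomdin–Gromov theorem, in the form of [15, Corollary 5.2].) Let $(X_z)$ be a uniformly bounded definable family of non-empty sets of dimension at most $d$. There is $C$ such that each $X_z$ is covered by the images of $C$ maps $(0,1)^d\to X_z$ of $C^k$ norm at most $C$. These maps depend definably on $z$.

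(b) Let $G_z:Z_z\to\mathbb R^N$ be a definable family of maps with uniformly bounded graphs, where $Z_z\subset\mathbb R^d$. For every $c>0$ there is $C$ such that, if $|Z_z|\ge c$, then $Z_z$ contains a ball of radius $1/C$ on which $G_z$ has $C^k$ norm at most $C$.

*Proof of (b).* Apply (a) to the graphs, obtaining maps $(\chi,G_z\circ\chi)$. One of them has $\int|\det D\chi|$ bounded below. Since $D\chi$ is bounded, $|\det D\chi|$ is bounded below at some point whose distance to the boundary of the cube is bounded below. Apply the quantitative inverse function theorem there, and write $G_z=(G_z\circ\chi)\circ\chi^{-1}$. □

The first part of the next lemma is the Oberlin–Gressman inequality. We give a proof for subanalytic strata.

**Lemma 9.** For a stratum $S$ and any ellipsoid $E$, we have $\nu(S\cap E)\le C|E|^{1/\gamma}$. If $0<\theta\le1$ and $g$ is a Gaussian density with $\det\Sigma=v^2$, then
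$$\int_Sg^\theta d\nu\le C_\theta\, v^{1/\gamma-\theta}.$$

*Proof.* Let $T$ be an affine map sending $E$ to the unit ball. Cover $T(S\cap E)$ by maps $\psi$ from Lemma 8(a). Each $A_\psi$ is bounded, so by (1) and the area formula $T(S\cap E)$ has bounded affine measure. The second identity in (1) gives the first claim. The second claim follows by summing over Mahalanobis shells of width one. □

### B.2 The penalized problem

A *sum* is a finite sum $q=\sum q_i$ of *components* $q_i=w_ig_{\mu_i,\Sigma_i}$, with $w_i>0$ and no constraint on $\sum w_i$. Write $\#q$ for the number of components. For a price $\lambda>0$ and a finite measure $P'$, put
$$\operatorname{cost}(q)=\lambda\,\#q+\int q\,dx,\qquad \bar q(x)=\lambda^{\gamma(x)-1}q(x),$$
$$\Psi(P',\lambda)=\sup_q\{P'\log\bar q-\operatorname{cost}(q)\}.$$
Replacing $q$ by $tq$ shows that
$$\Psi(tP',\lambda)=t\,\Psi(P',\lambda/t)+t\log t\;P'\gamma. \tag{2}$$

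On a stratum $S$, write $w_i=\omega\lambda$ and $\det\Sigma_i=(\sigma\lambda)^{2\gamma}$. Lemma 9 becomes
$$\int_S\bar q_i^{\,\theta}\,d\nu\le C_\theta\,\lambda\,\omega^\theta\sigma^{1-\gamma\theta}. \tag{3}$$
Take $\theta=1/\gamma$, use $\omega^\theta\le1+\omega$, and sum over components and strata. Including the complement of $\mathcal M$, we get
$$\int\bar q^{\,1/\gamma}d\nu\le C\operatorname{cost}(q). \tag{4}$$
We often use the elementary inequality
$$y\log z\le y\log(y/\tau)-y+\tau z\qquad(y\ge0,\ z,\tau>0). \tag{5}$$
For $P'=f'\nu$, take $y=f'$, $z=\bar q^{1/\gamma}$ and $\tau$ small. Then (4) gives
$$P'\log\bar q-\operatorname{cost}(q)\le P'[\gamma\log f'+C]-\tfrac12\operatorname{cost}(q). \tag{6}$$

**Lemma 10.** Let $\gamma^*=\max\gamma$. For $0<\lambda\le\varepsilon\le1$, there is a sum $q^\varepsilon$ of cost at most $C\varepsilon^{1/\gamma^*}$ with $\bar q^\varepsilon\ge\varepsilon$ on $\mathcal M$. If $K$ is a box in a fixed compact part of a chart $\varphi$, the same lower bound on $\varphi(K)$ costs at most $C\varepsilon^{1/\gamma}|K|$, for $\lambda$ small enough.

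*Proof.* Cover a stratum by maps $\psi$ from Lemma 8(a), and divide their domains into cubes of side $r$, with $r^d\asymp\lambda\varepsilon^{-1/\gamma}$. For a cube with center $u$, take the mean $\psi(u)$ and the covariance matrix
$$\Sigma=\sum_{1\le|\alpha|<k}r^{2|\alpha|}\partial^\alpha\psi(u)\,\partial^\alpha\psi(u)^T+r^{2k}I .$$
By Taylor's formula, the image of the cube lies at bounded Mahalanobis distance from the mean. By the Cauchy–Binet formula, $\det\Sigma\le Cr^{2Q}$. With weight $C'\lambda$, this component gives $\bar q\ge cC'\lambda^\gamma r^{-Q}\ge\varepsilon$ on the image of the cube, for $C'$ large. The total cost is $O(\lambda r^{-d})$. For a box, use $\psi=\varphi$. □

*Proof of Theorem 3.* Let $q\in\mathcal F_m$ and $\lambda=1/m$, so that $\operatorname{cost}(q)\le2$. Apply (5) with $z=1+\bar q^{1/\gamma}$ on the support of $P$. With (4), it gives $P\log_+\bar q\le C$. Hence $\tilde P\log q\le\tilde P(\gamma-1)\log m+C/h$ whenever $h\tilde P\le P$.

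Conversely, take $\lambda=C/m$ with $C$ large. Add a standard Gaussian density to the sum $q^1$ of Lemma 10, and normalize. The result belongs to $\mathcal F_m$ and is at least $cm^{\gamma(x)-1}$ on the support of $P$. □

## C Proof of Theorems 4 and 5: the shape of useful components

### C.1 Adapted charts

Near a regular point we choose an analytic chart $\varphi$ and a set $\mathcal A$ of $D$ multi-indices such that $(\partial^\alpha\varphi)_{\alpha\in\mathcal A}$ is a basis of $\mathbb R^D$. Let $J(u)$ be the absolute value of its determinant.

Near a stable point, $\mathcal A$ consists of all $\alpha$ with $1\le|\alpha|<k$ and of $j$ indices of order $k$. We require that $J\le2A_\varphi^\gamma$, and that each derivative of order $k$ has coordinates of modulus at most $2$ on these last $j$ vectors. To achieve this, change coordinates linearly so that the infimum defining $A_\varphi$ is attained at $L=I$ at the given point. Choose $\mathcal A$ from a largest entry of $\Omega_\varphi$, use Cramer's rule, and shrink the chart.

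Near a twisted saddle we use asymptotic coordinates and the basis $(\varphi_1,\varphi_2,\varphi_{12})$, where subscripts denote derivatives. Then
$$\varphi_{11}=e_1\varphi_1+\beta_1\varphi_2,\qquad\varphi_{22}=\beta_2\varphi_1+e_2\varphi_2, \tag{7}$$
with analytic coefficients and $\beta_1\beta_2\ne0$.

We call these charts *adapted*. A *box* is a product of non-degenerate compact intervals. In Sections C and D, $K$ is a box inside a fixed box $K_0$ of an adapted chart, and constants do not depend on $K$.

A diagonal matrix $\Delta$ is *$R$-admissible* if $\Delta=\lambda^{1/d}I$ in the stable case. In the saddle case, it is $R$-admissible if its entries are positive and satisfy
$$\Delta_1\Delta_2=\lambda,\qquad\xi_1:=\Delta_1^2/\Delta_2\le R,\qquad\xi_2:=\Delta_2^2/\Delta_1\le R .$$
This implies $\Delta_1,\Delta_2\le(R\lambda)^{1/3}$. For $u_0\in K$, define an affine map of $\mathbb R^D$ by
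$$F(z)=\varphi(u_0)+\sum_{\alpha\in\mathcal A}z_\alpha\,\Delta^\alpha\,\partial^\alpha\varphi(u_0),\qquad \Delta^\alpha=\prod_i\Delta_i^{\alpha_i}.$$
It satisfies $|\det F|=\lambda^\gamma J(u_0)$.

Let $\mathcal H_R$ be the set of functions $\omega g_{\mu,\Sigma}$ with $1/R\le\omega\le R$, $|\mu|\le R$ and $I/R\le\Sigma\le RI$. A component is *$R$-standard on $K$* if it equals $\lambda\,H\circ F^{-1}/|\det F|$ for some $H\in\mathcal H_R$, $u_0\in K$ and $R$-admissible $\Delta$. Its cost is $\lambda(1+\int H)$.

### C.2 Nearly extremal ellipsoids

**Lemma 11.** Let $E$ be an ellipsoid with
$$|E|\le M\lambda^\gamma,\qquad|\{u\in K:\varphi(u)\in E\}|\ge\lambda/M,$$
and let $T$ be an affine map sending $E$ to the unit ball. There are $u_0\in K$ and an $R$-admissible $\Delta$ such that the affine maps $TF$ and $(TF)^{-1}$ have coefficients bounded by $R$. Here $R$ depends only on $M$, $\varphi$ and $K_0$.

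*Proof.* Apply Lemma 8(a) to the sets $\{(u,T\varphi(u)):u\in K,\ |T\varphi(u)|\le1\}$, with parameters $K$ and $T$. One of the resulting maps $(\chi,T\varphi\circ\chi)$ satisfies $\int|\det D\chi|\ge c\lambda$. Since $\Omega_{T\varphi\circ\chi}$ is bounded and $|\det T|\ge c\lambda^{-\gamma}$,
$$|(\Omega_\varphi\circ\chi)\cdot D\chi|\le C\lambda^\gamma. \tag{8}$$
As $A_\varphi\ge c$, this gives $|\det D\chi|\le C\lambda$ everywhere. So the definable set $Z=\{|\det D\chi|\ge c\lambda/2\}$ has measure bounded below.

We claim that $Z$ contains a ball $U$, of radius bounded below, on which $|\nabla\chi_i|\le C\Delta_i$ for each coordinate $\chi_i$, for some positive diagonal $\Delta$ of determinant $\lambda$.

In the stable case, (8) and uniform properness show that $D\chi/|\det D\chi|^{1/d}$ is bounded on $Z$. Take $\Delta=\lambda^{1/d}I$ and a ball from Lemma 8(b).

In the saddle case,
$$\Omega_\varphi\cdot D\chi=\pm J\det D\chi\,(\nabla\chi_1\otimes\nabla\chi_2+\nabla\chi_2\otimes\nabla\chi_1).$$
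Thus $|\nabla\chi_1||\nabla\chi_2|\asymp\lambda$ on $Z$. Write $d\chi_i=e^{\rho_i}\omega_i$ with unit covectors $\omega_i$, so that $|\omega_1\wedge\omega_2|\ge c$. Apply Lemma 8(b) to $(\omega_1,\omega_2,|\nabla\chi_1||\nabla\chi_2|/\lambda)$. It gives a ball $U$ on which $d\omega_1$, $d\omega_2$ and $d\rho_1+d\rho_2$ are bounded. Since $d\chi_i$ is closed, $d\rho_i\wedge\omega_i=-d\omega_i$. Hence $d\rho_1\wedge\omega_1$ and $d\rho_1\wedge\omega_2$ are both bounded, and so is $d\rho_1$. Take for $\Delta_1$ the value of $e^{\rho_1}$ at the center of $U$, and $\Delta_2=\lambda/\Delta_1$. This proves the claim.

It follows that $\chi(U)\subset u_1+\Delta[-C,C]^d$ for some $u_1$. The fibers of $\chi$ on $Z$ are discrete, hence of bounded cardinality, so $|\chi(U)|\ge c\lambda$. Therefore the set
$$\{t\in[-C,C]^d:\ u_1+\Delta t\in K,\ |T\varphi(u_1+\Delta t)|\le1\}$$
has measure bounded below. Apply Lemma 8(b) to the map $t\mapsto T\varphi(u_1+\Delta t)$ on this set. We obtain $u_0\in K$ with
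$$|\Delta^\alpha\partial^\alpha(T\varphi)(u_0)|\le C\qquad(0\le|\alpha|\le k).$$
So $TF$ is bounded. Its determinant has modulus $|\det T|\lambda^\gamma J\ge c$, so its inverse is bounded too.

In the saddle case, it follows that $\Delta_1^2\varphi_{11}(u_0)$ has bounded coordinates in the basis defining $F$. By (7), one of these coordinates is $\xi_1\beta_1(u_0)$. Hence $\xi_1\le C$, and likewise $\xi_2\le C$. □

A component $q_i$ is *$\delta$-active on $K$* if
$$\int_K\log(1+\bar q_i\circ\varphi)\,du\ge\delta\operatorname{cost}(q_i).$$
Inactive components will be discarded by means of the inequality
$$\log\Big(\varepsilon+z+\sum z_i\Big)\le\log(\varepsilon+z)+\frac1\varepsilon\sum\log(1+z_i)\qquad(0<\varepsilon\le1,\ z,z_i\ge0). \tag{9}$$

**Lemma 12.** For every $\delta>0$ there is $R$ such that all components that are $\delta$-active on $K$ are $R$-standard on $K$.

*Proof.* Since $\log(1+z)\le z^\theta/\theta$ and $du\le C\,d\nu$ on $K_0$, (3) gives
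$$\delta(1+\omega)\le C_\theta\,\omega^\theta\sigma^{1-\gamma\theta}.$$
The choice $\theta=1/\gamma$ bounds $\omega$ above and below. The choices $\theta=1$ and $\theta=1/(2\gamma)$ then bound $\sigma$ above and below. In particular $\bar q_i\le C$ on the stratum.

Let $E$ be the Mahalanobis ball of radius $r$. By (3) with $\theta=1/2$, the integral of $\bar q_i$ over the stratum outside $E$ is at most $Ce^{-r^2/4}\lambda$. For a large fixed $r$, activity therefore forces $|\{u\in K:\varphi(u)\in E\}|\ge c\lambda$. Also $|E|\le C\lambda^\gamma$. Apply Lemma 11 with $T(x)=\Sigma_i^{-1/2}(x-\mu_i)/r$. The image of $g_{\mu_i,\Sigma_i}$ under $F^{-1}$ is the image of $\mathcal N(0,r^{-2}I)$ under $(TF)^{-1}$, so its parameters lie in a fixed compact set. □

## D Proof of Theorems 4 and 5: the local limit

Let $P_K$ be the image under $\varphi$ of Lebesgue measure on $K$. For a point $u_*$ of the chart, we write $\lim^*$ for the following iterated limit. First take the upper or the lower limit as $\lambda\to0$. Then let $K\subset B(u_*,\rho)$ with $\rho\to0$, where $K$ need not contain $u_*$. Both choices must give the same value.

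**Proposition 13.** On an adapted chart there is a continuous function $\kappa_0$ such that, for all $u_*$ and $t>0$,
$$\lim{}^*\ \frac{\Psi(tP_K,\lambda)}{t|K|}=\gamma\log\frac t{A_\varphi(u_*)}+\kappa_0(u_*).$$
It is bounded uniformly over the adapted charts of $\mathcal M$.

By (2) it suffices to treat $t=1$. By (1), the formula is compatible with dilations of $\mathbb R^D$ and with rescalings of the individual coordinates of the chart. In the saddle case, a rescaling by $(s_1,s_2)$ multiplies $\beta_1$ by $s_1^2/s_2$ and $\beta_2$ by $s_2^2/s_1$. We may thus assume $\beta_1(u_*)=\beta_2(u_*)=1$. In both cases, after a dilation of $\mathbb R^D$, we may assume $J(u_*)=1$.

### D.1 A translation-invariant model

We define a polynomial map $p:\mathbb R^d\to\mathbb R^D$. In the stable case, write $\partial^{\alpha'}\varphi(u_*)=\sum_{\alpha\in\mathcal A}c_{\alpha'\alpha}\partial^\alpha\varphi(u_*)$ for $|\alpha'|=k$. The coordinate of $p(t)$ of index $\alpha\in\mathcal A$ is
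$$\frac{t^\alpha}{\alpha!}\quad\text{if }|\alpha|<k,\qquad\quad\sum_{|\alpha'|=k}c_{\alpha'\alpha}\frac{t^{\alpha'}}{\alpha'!}\quad\text{if }|\alpha|=k.$$
In the saddle case, $p$ depends on $\Delta$:
$$p(t)=\begin{cases}(t_1,\ t_2+\xi_1t_1^2/2,\ t_1t_2+\xi_1t_1^3/6)&\text{if }\Delta_1\ge\Delta_2,\\ (t_1+\xi_2t_2^2/2,\ t_2,\ t_1t_2+\xi_2t_2^3/6)&\text{otherwise.}\end{cases}$$

An *$R$-bump* with center $u_0\in\mathbb R^d$ is a function $B$ given by $B(u_0+\Delta t)=H(p(t))$, where $H\in\mathcal H_R$ and $\Delta$ is $R$-admissible. Its cost is $\lambda(1+\int H)$. Since $|t|\le C(1+|p(t)|^2)$,
$$|H\circ p|+|\nabla(H\circ p)|\le Ce^{-c|t|}. \tag{10}$$

**Lemma 14.** Fix $R$. Let $q_i$ be $R$-standard on $K$, and let $B$ be the bump with the same data $(H,u_0,\Delta)$. Then $\lambda^{-1}\int_K|\bar q_i\circ\varphi-B|\to0$, uniformly in these data, as $\lambda\to0$ and $K$ shrinks to $u_*$.

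*Proof.* Put $y(t)=F^{-1}\varphi(u_0+\Delta t)$, so that $\bar q_i\circ\varphi(u_0+\Delta t)=H(y(t))/J(u_0)$. It suffices to prove that $y-p\to0$ uniformly on bounded sets, and that $|t|\le C(1+|y(t)|^2)$ whenever $u_0+\Delta t\in K_0$.

In the stable case, the first property is Taylor's formula. The second follows from
$$|\Delta t|\le C|\varphi(u_0+\Delta t)-\varphi(u_0)|\le C\|\Delta\|\,|y(t)|. \tag{11}$$

In the saddle case, suppose that $\Delta_1\ge\Delta_2$, so that $\xi_2\le\sqrt\lambda$. With subscripts on $y$ denoting derivatives, (7) reads
$$y_{11}=\Delta_1e_1y_1+\xi_1\beta_1y_2,\qquad y_{22}=\xi_2\beta_2y_1+\Delta_2e_2y_2 .$$
Differentiating shows that $y_{112}$ and $y_{122}$ are combinations of $y_1,y_2,y_{12}$ with coefficients $o(1)$. So $(y,y_1,y_2,y_{12})$ solves a linear differential system in each variable, whose coefficients are within $o(1)$ of those of
$$y_{11}=\xi_1y_2,\qquad y_{22}=y_{112}=y_{122}=0 .$$
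The map $p$ solves this last system with the same data at $0$. Gronwall's lemma gives the first property.

By (11), $|t_1|\le C|y|$. By Taylor's formula, the second coordinate of $y$ is $t_2+O(|\Delta t|^2/\Delta_2)$, which is $t_2+O(\xi_1|y|^2)$ by (11) again. This gives the second property. □

Fix $\varepsilon\in(0,1]$ and $R$. For any box $K\subset\mathbb R^d$, let
$$V_\lambda(K)=\sup\Big\{\int_K\log\Big(1+\frac1\varepsilon\sum_iB_i\Big)-\sum_i\operatorname{cost}(B_i)\Big\},\qquad v(\lambda)=\sup_K\frac{V_\lambda(K)}{|K|}.$$
The first supremum is over finite families of $R$-bumps centered in $K$. The set function $V_\lambda$ is non-negative, translation-invariant and superadditive.

We have $\int B_i\le C\lambda$, and $\log(1+z/\varepsilon)\le C_\tau+\tau z$ for every $\tau>0$. Hence $v$ is bounded, and a family of non-negative value has at most $C|K|/\lambda$ members. Moreover, an $L^1$ perturbation of $\sum B_i$ changes the integral by at most $1/\varepsilon$ times its norm.

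**Lemma 15.** As $\lambda\to0$, $V_\lambda(K)/|K|$ converges to a limit $v_{\varepsilon,R}$ independent of $K$.

*Proof.* **Step 1: for fixed $K$, $V_\lambda(K)/|K|=v(\lambda)-o(1)$.** By superadditivity, $v(\lambda)$ is approached by boxes $K'$ with arbitrarily long sides. Take a nearly optimal family on $K'$ and a uniformly translated grid of copies of $K$. Keep each bump only on the tile containing its center. By (10), the expected $L^1$ loss per bump is at most $C_K\lambda\|\Delta\|=o(\lambda)$. So $V_\lambda(K')$ is at most $V_\lambda(K)$ times the number of tiles meeting $K'$, plus $o(1)|K'|$. This proves the claim.

In the stable case $v(\lambda)$ is constant, by dilation, and the lemma follows. It remains to prove that $v(\lambda)$ converges in the saddle case. We do so by transporting a good family from the scale $\lambda$ to every much smaller scale $\lambda'$.

**Step 2: separating two orientations.** Take a family on the unit square of value $v(\lambda)-o(1)$, and fix a large $\Lambda$. The interval $[\lambda^{0.6},\lambda^{0.4}]$ contains a number of disjoint intervals $[a/\Lambda,a\Lambda]$ that tends to infinity. One of them contains the $\Delta_1$ of only $o(1/\lambda)$ bumps. Delete these bumps, at a loss $o(1)$, and put $b=\lambda/a$. Every remaining bump is of one of two kinds:

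- *horizontal*, with $\Delta_1>\Lambda a$ and $\Delta_2<b/\Lambda$;
- *vertical*, with $\Delta_1<a/\Lambda$ and $\Delta_2>\Lambda b$.

Translate the square and the family by a uniform random vector of $[0,a]\times[0,b]$.

**Step 3: stretching both orientations at once.** For an integer $n\ge1$, define
$$\theta_a(u)=a\big(\lfloor u/(na)\rfloor+\{u/a\}\big),\qquad\Theta(u_1,u_2)=(\theta_a(u_1),\theta_b(u_2)),$$
where $\{\cdot\}$ is the fractional part. Each interval of the grid $a\mathbb Z$ has $n$ preimage intervals under $\theta_a$, on which $\theta_a$ is a translation. Also $|\theta_a(u)-u/n|\le a$. Thus composition with $\Theta$ multiplies all integrals by $n^2$, and the preimage of our square lies in a square of side $n(1+o(1))$.

Let $B$ be horizontal, and let $Y$ be the interval of the grid $b\mathbb Z$ containing the second coordinate of its center. Write $\theta_b^{-1}(Y)=\bigcup_{l=1}^n(Y+\tau_l)$, and set
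$$B^{l}(u_1,u_2)=B(u_1/n,\ u_2-\tau_l).$$
We first replace $\theta_a(u_1)$ by $u_1/n$, using (10), and then remove the parts of $B$ outside $\mathbb R\times Y$. This gives
$$\Big\|B\circ\Theta-\sum_{l}B^{l}\Big\|_{L^1}\le Cn^2\lambda\frac a{\Delta_1}+2n^2\int_{u_2\notin Y}B .$$
The last integral has expectation at most $C\lambda\Delta_2/b$. So the expected error is at most $Cn^2\lambda/\Lambda$.

Treat the vertical bumps symmetrically, and fix a translation for which the total error is at most $Cn^2/\Lambda$. Each bump has been replaced by $n$ copies whose matrices $\Delta$ have determinant $n\lambda$. Charge each copy $n\lambda(1+\int H)$. The total cost is multiplied by $n^2$, so the new value per unit area is at least $v(\lambda)-o(1)-C/\Lambda$, uniformly in $n$.

**Step 4: restoring admissibility.** Given $\lambda'<\lambda$, choose $n=\lfloor(\lambda/\lambda')^{1/3}\rfloor$ and dilate the plane by $s=(\lambda'/(n\lambda))^{1/2}$. The determinants become $\lambda'$, and the value per unit area is unchanged. Note that $sn^2\le1$, and that $sn^2\to1$ as $\lambda'\to0$.

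A horizontal copy now has sides $(sn\Delta_1,s\Delta_2)$. Its parameters are $\xi_1'=sn^2\xi_1$ and $\xi_2'=(s/n)\xi_2$, so its sides are $R$-admissible. Moreover $\xi_2'\le\xi_2=\lambda^2/\Delta_1^3\le\lambda^{0.2}$. The map $p$ prescribed by its new sides therefore differs from the one it carries by $O(\lambda^{0.2}+1-sn^2)$ in each coefficient. Substituting the prescribed map changes the value per unit area by the same order. The vertical copies behave symmetrically. Hence
$$\liminf_{\lambda'\to0}v(\lambda')\ge v(\lambda)-o(1)-C/\Lambda .$$
Take the upper limit as $\lambda\to0$, and then let $\Lambda\to\infty$. □

### D.2 Proof of Proposition 13

Let
$$\Psi_\varepsilon(K,\lambda)=\sup_q\Big\{\int_K\log\big(1+\bar q\circ\varphi/\varepsilon\big)\,du-\operatorname{cost}(q)\Big\}.$$
By (4) and the bound $\log(1+z/\varepsilon)\le C_{\varepsilon,\tau}+\tau z^{1/\gamma}$, we have $\Psi_\varepsilon\le C_\varepsilon|K|$, and a sum of non-negative value costs at most $C_\varepsilon|K|$.

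By (9), discarding the components that are not $\delta$-active loses at most $C_\varepsilon\delta|K|$. The remaining components are $R(\delta)$-standard by Lemma 12, and Lemma 14 replaces them by bumps of the same cost. Conversely, Lemma 14 replaces any family of $R$-bumps of non-negative value by standard components. With Lemma 15, and letting $\delta\to0$, we obtain
$$\lim{}^*\ \Psi_\varepsilon(K,\lambda)/|K|=v_\varepsilon:=\sup_Rv_{\varepsilon,R}<\infty .$$

By Lemma 10, for small $\lambda$,
$$\Psi(P_K,\lambda)\le\Psi_\varepsilon(K,\lambda)+|K|\log\varepsilon\le\Psi(P_K,\lambda)+C\varepsilon^{1/\gamma}|K| .$$
So $v_\varepsilon+\log\varepsilon$ converges as $\varepsilon\to0$ to a finite number $\kappa_*$, and $\lim^*\Psi(P_K,\lambda)/|K|=\kappa_*$. Set $\kappa_0(u_*)=\kappa_*+\gamma\log A_\varphi(u_*)$.

With our normalization $A_\varphi(u_*)=A_p(0)$. Hence $\kappa_0(u_*)$ depends only on $p$ in the stable case, and it is an absolute constant in the saddle case. Continuity follows because the boxes in $\lim^*$ need not contain $u_*$.

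The upper bound on $\kappa_0$ follows from (6). For the lower bound in the stable case, adaptedness gives $A_p(0)^\gamma\ge1/2$ and bounds the coefficients of $p$. Placing a bump with $H=g_{0,I}$ at each point of $\lambda^{1/d}\mathbb Z^d$ then gives $\kappa_*\ge\min_{[0,1]^d}\log H\circ p-2\ge-C$. □

## E Proof of Theorems 4 and 5: the global limit

Set $\kappa_0=-1$ off $\mathcal M$, and $\mathcal B=P[\gamma\log f+\kappa_0]$.

**Proposition 16.** Under (H1) and (H2), $\Psi(P,\lambda)\to\mathcal B$ as $\lambda\to0$.

Moreover, let $\zeta_1,\zeta_2:\mathbb R^D\to[\frac12,2]$ be continuous, and let $M,\eta>0$. There are $R$ and finitely many boxes such that, for small $\lambda$, every sum of cost at most $M$ satisfies
$$P\log\bar q\le\mathcal B-P\big[(\gamma-1)\log\zeta_1+\log\zeta_2\big]+\lambda\sum_{i\in\mathcal I}\zeta_1(\mu_i)+\int\zeta_2\,q\,dx+\eta. \tag{12}$$
Here $\mathcal I$ indexes the components that are $R$-standard on one of these boxes.

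The proof applies first to distributions carried by a single adapted chart. Concentrating such distributions near a point shows, by continuity, that $\kappa_0$ does not depend on the chart. The statement is therefore unambiguous in general. Stable points of the same type have adapted charts with the same $p$, so $\kappa_0$ depends only on the type.

*Proof.* Let $P_0$ be the restriction of $P$ to the complement of $\mathcal M$.

**Step 1: approximation by boxes.** Restrict $f|_{\mathcal M}$ to finitely many disjoint compact subsets of adapted charts, on which it is bounded and which carry nearly all of $P(\mathcal M)$. Approximate the resulting densities in the charts, in $L^1$, by uniformly bounded step functions on small disjoint boxes.

A diagonal choice gives measures $f_n\nu=\sum_lP_l$ on $\mathcal M$, with $P_l=t_lP_{K_l}$. The images of the boxes $K_l$ are disjoint, their diameters tend to $0$, and
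$$\int_{\mathcal M}|f-f_n|\log(e+|f-f_n|)\,d\nu\to0,\qquad\sum_lP_l[\gamma\log f_n+\kappa_0]\to\mathcal B-P_0[\log f-1].$$
By Proposition 13 and compactness, the boxes can be taken so small that
$$\limsup_{\lambda\to0}\big|\Psi(P_l,\lambda)-P_l[\gamma\log f_n+\kappa_0]\big|\le P_l(\mathcal M)/n\qquad\text{for all }l. \tag{13}$$

If $\bar q\ge\varepsilon$, then $|\log\bar q|\le\log(1/\varepsilon)+\gamma\log(1+\bar q^{1/\gamma})$. Apply (5) with $y=|f-f_n|$, use (4), and let $n\to\infty$ and then $\tau\to0$. For fixed $\varepsilon$ and $M$, this gives
$$\int_{\mathcal M}(f-f_n)\log\bar q\;d\nu\to0, \tag{14}$$
uniformly in $\lambda$ and in the sums of cost at most $M$ with $\bar q\ge\varepsilon$ on $\mathcal M$.

**Step 2: lower bound.** Given $\varepsilon$, there is a fixed sum $q_{(0)}$ with
$$P_0\log q_{(0)}-\int q_{(0)}\ge P_0[\log f-1]-\varepsilon .$$
Indeed, convolve $P_0$ with a narrow Gaussian, add a small multiple of $g_{0,I}$, apply Fatou's lemma, and discretize the convolution.

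Choose sums $q_{(l)}$ nearly optimal for $\Psi(P_l,\lambda)$. By (6), (13) and the boundedness of $\kappa_0$, their total cost is bounded independently of $n$, for small $\lambda$. Test $\Psi(P,\lambda)$ with $q_{(0)}+\sum_lq_{(l)}+q^\varepsilon$, and use (13) and (14). Letting $\lambda\to0$, then $n\to\infty$, then $\varepsilon\to0$, we get $\liminf\Psi(P,\lambda)\ge\mathcal B$.

**Step 3: upper bound on the strata.** Adding $q^\varepsilon$ to $q$ increases the left side of (12), and increases the right side by $O(\varepsilon^{1/\gamma^*})$. After fixing a small $\varepsilon$ and enlarging $M$, we may thus assume that $\bar q\ge\varepsilon$ on $\mathcal M$.

Next fix $n$ large. By (14) we may replace $P|_{\mathcal M}$ by $\sum_lP_l$. Near the image of $K_l$, the functions $\zeta_1,\zeta_2$ are close to constants $\zeta_{1,l},\zeta_{2,l}$. Then choose $\varepsilon'$ small in terms of $n$, and $\delta$ small in terms of $n$ and $\varepsilon'$.

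Now let $q_{(l)}$ be the sum of the components of $q$ that are $\delta$-active on $K_l$. By Lemma 12 they are standard, so they concentrate on the image of $K_l$ as $\lambda\to0$. In particular, for small $\lambda$, no component is active on two boxes. Let $q_{(0)}$ be the sum of the remaining components. By (9),
$$P_l\log\bar q\le P_l\log(\varepsilon'+\bar q_{(l)})+t_l\delta M/\varepsilon' .$$
Testing $\Psi(P_l,\zeta_{1,l}\lambda)$ with $\zeta_{2,l}(q_{(l)}+q^{\varepsilon'})$ gives
$$\begin{aligned}P_l\log(\varepsilon'+\bar q_{(l)})\le{}&\Psi(P_l,\zeta_{1,l}\lambda)-P_l\big[(\gamma-1)\log\zeta_{1,l}+\log\zeta_{2,l}\big]\\&+\lambda\zeta_{1,l}\,\#q_{(l)}+\zeta_{2,l}\int q_{(l)}+C(\varepsilon')^{1/\gamma^*}.\end{aligned}$$

**Step 4: upper bound on the clutter.** Put $q'=\sum_{l\ge1}q_{(l)}$. Its integral is bounded, and it concentrates on a compact set of Lebesgue measure zero. So $q'\to0$ in $P_0$-measure. By (5), for any subset $Z$ of the support of $P$,
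$$\int_Z\log(1+q')\,dP_0\le\int_Z\log_+(f/\tau)\,dP_0+C\tau .$$
Thus $\log(1+q')$ is uniformly integrable, and $P_0\log(1+q')\to0$ uniformly in $q$. Using (9), and then (5) with $\tau=\zeta_2(x)$, we get
$$P_0\log q\le P_0\log(\varepsilon'+q_{(0)})+o(1)\le P_0[\log f-1-\log\zeta_2]+\int\zeta_2\,q_{(0)}+C\varepsilon'+o(1).$$

Adding the bounds of Steps 3 and 4 and using (13) proves (12). Finally, nearly optimal sums have bounded cost, by (6) and Step 2. So (12) with $\zeta_1=\zeta_2=1$ gives $\limsup\Psi(P,\lambda)\le\mathcal B$. □

*Proof of Theorem 4.* Optimizing over the total weight of a sum gives
$$\Psi(P,\lambda)=\Gamma\log\lambda+\sup_m\{\ell_m-1-\lambda m\}.$$
The choice $\lambda=\Gamma/m$ yields
$$\ell_m\le\Gamma\log(m/\Gamma)+\mathcal B+1+\Gamma+o(1).$$

For the converse, let $m(\lambda)$ attain the supremum up to $o(1)$. Using $m(\lambda)$ at the price $t\lambda$, for fixed $t>0$, gives
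$$(t-1)\lambda m(\lambda)\ge\Gamma\log t-o(1).$$
Letting $t\to1$ from both sides shows that $\lambda m(\lambda)\to\Gamma$. Take $\lambda=(1+\eta)\Gamma/m$. For large $m$ we have $m(\lambda)\le m$, and so
$$\ell_m\ge\ell_{m(\lambda)}=\Gamma\log(1/\lambda)+\mathcal B+1+\Gamma+o(1).$$
Let $\eta\to0$. Since $1+\Gamma=P\gamma$, the theorem holds with $\kappa=\kappa_0+\gamma$. □

*Proof of Theorem 5.* Take $\lambda=\Gamma/m$. Then $\operatorname{cost}(q_m)\le1+\Gamma$, and $P\log\bar q_m\to\mathcal B+1+\Gamma$ by Theorem 4. So (12) gives
$$\liminf_m\Big[\frac\Gamma m\sum_{i\in\mathcal I}\zeta_1(\mu_i)+\int\zeta_2\,q_m\Big]\ge1+\Gamma+P\big[(\gamma-1)\log\zeta_1+\log\zeta_2\big]-\eta. \tag{15}$$
If we sum over all components instead of $\mathcal I$, we may take $\eta=0$.

Let $\psi$ be bounded and continuous, and let $t$ be small. With $\zeta_1=1$ and $\zeta_2=1+t\psi$, we find
$$\liminf_m\ t\int\psi\,q_m\ge P\log(1+t\psi).$$
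Divide by $t$ and let $t\to0$ from both sides. This proves assertion 1. The choice $\zeta_1=1+t\psi$, $\zeta_2=1$ proves assertion 2 in the same way.

With $\zeta_1=\zeta_2=1$, (15) shows that $\liminf\#\mathcal I/m\ge1-\eta/\Gamma$. For $i\in\mathcal I$ take $x=\varphi(u_0)$, which lies at bounded Mahalanobis distance from $\mu_i$. As quadratic forms,
$$\Sigma_i\asymp\sum_{\alpha\in\mathcal A}(\Delta^\alpha)^2\,\partial^\alpha\varphi(u_0)\,\partial^\alpha\varphi(u_0)^T .$$
The eigenvalues of $\Sigma_i$ are thus comparable to the numbers $(\Delta^\alpha)^2$, and the $d$ largest are at least $c\min_l\Delta_l^2$. A unit normal vector $e$ at $x$ satisfies $e^T\Sigma_ie\le C\max(\Delta^\alpha)^2$, where the maximum is over $\alpha\in\mathcal A$ with $|\alpha|\ge2$. So the projection of $e$ on the $d$ leading eigenvectors has norm at most $C\|\Delta\|$. This is $O(m^{-1/d})$ in the stable case and $O(m^{-1/3})$ in the saddle case, which proves assertion 3. □

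## F Proof of Corollary 6

The lower bounds in Propositions 13 and 16 are attained, up to any fixed error, by three kinds of components: fixed ones, standard ones, and those of Lemma 10. All have bounded means and eigenvalues in $[c\lambda^{2D},C]$. Hence the limit of $\Psi(P,\lambda)$ is unchanged if we impose $|\mu_i|\le\lambda^{-1/2}$ and $\lambda^{3D}I\le\Sigma_i\le\lambda^{-1/2}I$. Since $m/n\to0$, the proof of Theorem 4 then provides asymptotically optimal $q^\circ\in\mathcal F_{m-1}$ that satisfy the constraints of Section 4.

Let $g=g_{0,I}$, and consider the functions $\log(q+g/n)$ for $q$ in the constrained class. On the support of $P$ they are bounded by $C\log n$. They are also $n^C$-Lipschitz in $O(m)$ parameters, each bounded by $n$. So they admit a uniform $1/n$-net of size $e^{Cm\log n}$. By Hoeffding's inequality,
$$\sup_q\big|(P_n-P)\log(q+g/n)\big|=O_{\mathbb P}\Big(\sqrt{m(\log n)^3/n}\Big)=o_{\mathbb P}(1).$$
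The mixture $(q^\circ+g/n)/(1+1/n)$ is a competitor for $\hat q_n$. Therefore
$$\ell_{m-1}-o_{\mathbb P}(1)\le P_n\log\hat q_n\le P\log\frac{\hat q_n+g/n}{1+1/n}+o_{\mathbb P}(1)\le\ell_{m+1}+o_{\mathbb P}(1).$$
By Theorem 4, $\ell_{m+1}-\ell_{m-1}\to0$. So $(\hat q_n+g/n)/(1+1/n)$ is asymptotically optimal in probability. Apply Theorem 5 along almost surely convergent subsequences, noting that its constants do not depend on the sequence. The additional component does not affect the conclusions. □

## G Proof of Theorem 7

Write $P=P'\otimes P''$. Here $P'$ lives on the circle, for which $\gamma=3$, and $P''$ on a curve of $\mathbb R^4$, for which $\gamma=10$. Both Wronskians are non-zero constants, so each factor is a multiple of its affine measure.

Multiply a standard Gaussian density on $\mathbb R^2$ by a mixture given by Theorem 3 for $P''$. This shows that $\ell_m\ge9\log m-C$.

Factor a Gaussian density on $\mathbb R^6$ as $g(x,y)=g'(x)\,g(y\mid x)$, and let $v^2$ be the determinant of the covariance matrix of $g'$. Apply Lemma 9 with $\theta=1/10$, first in $y$ and then in $x$. Together with $g'\le1/(2\pi v)$, it gives
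$$Pg^{1/10}\le C\,P'(g')^{1/10}\le C\min(v^{7/30},v^{-1/10}).$$

Let $q\in\mathcal F_m$. Let $q_\eta$ be the sum of its components with $v\le\eta$, and let $w$ be their total weight. Since $\sum w_i^{1/10}\le m^{9/10}$,
$$P(q/m^9)^{1/10}\le C,\qquad P(q_\eta/m^9)^{1/10}\le C\eta^{7/30}.$$
The first bound implies $P\log_+(q/m^9)\le C$. Hence $\ell_m=9\log m+O(1)$.

Now let $q=q_m$ be asymptotically optimal. The negative part of $\log(q/m^9)$ then also has bounded integral, so $P(q\le tm^9)\le C/\log(1/t)$ for $0<t<1$. Since $q_\eta/q\le(q_\eta/q)^{1/10}$,
$$P(q_\eta/q)\le\frac C{\log(1/t)}+Ct^{-1/10}\eta^{7/30}.$$
With $t=\eta$, the right side is at most $C/\log(1/\eta)$.

Compare $q$ with $(q-q_\eta/2)/(1-w/2)$, which also belongs to $\mathcal F_m$. The gain in log-likelihood is at least $w/2-P(q_\eta/q)$, and it is at most $o(1)$. Hence $\limsup_mw\le C/\log(1/\eta)$.

Each of the other components has a first marginal bounded by $1/(2\pi\eta)$. It therefore gives mass at most $C\rho/\eta$ to the $\rho$-neighborhood of $\mathcal M$, for $\rho\le1$. The upper limit in the theorem is thus at most
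$$\frac C{\log(1/\eta)}+\frac{C\rho}\eta .$$
Let $\rho\to0$, and then $\eta\to0$. □
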